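\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,mathtools,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Convergence of Alternating Fictitious Play to Pure Equilibria from Every Initial Condition in Generic Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time fictitious play (FP) in which players revise one at a time, as in Brown's original formulation. We show that in almost every potential game, with any number of players, this process played in rounds is absorbed at a strict pure Nash equilibrium from \emph{every} initial condition. After $t$ rounds the distance to that equilibrium is at most $c/t$, where $c$ does not depend on the initial strategies, the order of moves within rounds, or the tie-breaking. We also treat classes of games of measure zero. When the mover is drawn at random, absorption is almost sure, from every initial condition, in almost every congestion game. Under a fixed tie-breaking rule the same is true in every potential game without payoff ties that has at most three players. This last result extends to any number $N$ of players if a player's $k$-th observation receives weight $k^\beta-(k-1)^\beta$ for an integer $\beta\ge (N-1)/2$.
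\end{abstract}

\begin{IEEEkeywords}
Game theory, Learning, Potential games, Congestion games, Fictitious play, Convergence rate
\end{IEEEkeywords}

\section{Introduction}
A learning process used to coordinate a multi-agent system should bring the agents to a single joint action, and it should do so however they are initialized. The standard model for such systems is the \emph{potential game} \cite{MS96}, and the standard learning process is \emph{fictitious play} (FP) \cite{Brown}, in which each player best responds to the empirical distributions of the others.

Monderer and Shapley \cite{MS96b} proved that in a potential game these distributions approach the set of Nash equilibria. Their theorem does not prevent convergence to a mixed equilibrium. Players who revise simultaneously can in fact miscoordinate forever, even in a $2\times2$ game \cite{FK}.

More is known in continuous time. Harris \cite{Harris} conjectured an exponential rate of convergence, which corresponds to the rate $1/t$ in the number of rounds. Swenson and Kar \cite{SK}, building on work with Murray \cite{SMK,SMKreg}, proved that in almost every potential game FP converges at this rate to a pure equilibrium from \emph{almost every} initial condition, with a constant that depends on the initial condition. Both restrictions are forced by the mixed equilibria, where a continuous-time trajectory may rest for as long as it likes.

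The main contribution of this paper is to show that both restrictions disappear in discrete time when the players take turns. We call the resulting process \emph{alternating fictitious play} (AFP). For two players it is the process that Brown originally proposed \cite{Berger}. In almost every potential game, every AFP process played in rounds is absorbed at a strict pure equilibrium, and
\[
\|x(t)-y\|\le c\,\tau/t .
\]
Here $y$ is that equilibrium, $\tau$ is the weight of the initial beliefs, and $c$ depends only on the game (Theorem~\ref{thm_main}). The estimate also holds in all nearby games, whether or not they have a potential.

Many games of practical interest, such as network, symmetric and congestion games, typically form classes of measure zero among potential games. Our second result (Theorem~\ref{thm_second}) therefore makes no regularity assumption on the equilibria. It gives absorption from every initial condition in three settings, almost surely in the last two.
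\begin{enumerate}
\item The players move in a fixed cyclic order, and the potential game has pairwise interactions and no payoff ties.
\item The mover is drawn at random, ties among best responses are broken by a fixed rule, and the potential game has no payoff ties. With the classical equal weights we allow interactions among up to three players. With suitable polynomially increasing weights we allow every such game.
\item The mover is drawn at random, and the game lies on a line of potential games obtained by scaling distinct action-specific bonuses. Only finitely many points of the line are excluded. This covers almost every congestion game.
\end{enumerate}
Along the way we show that in \emph{every} potential game the Nash gap of AFP, averaged over rounds $t$ to $2t$, is $O(1/t)$.

The mechanism is the following. A pure move displaces the other players' payoffs, so they cannot remain indifferent. When they move in turn, each of them converts this small advantage into an increase of the potential, and no move ever decreases it. Near a mixed equilibrium these gains eventually exceed what is available. At a degenerate equilibrium the comparison is borderline. We settle it using a \L{}ojasiewicz-type inequality with leading constant one, and an entropy argument which shows that $n$ random moves cannot distinguish the order of the last $o(\sqrt n)$ of them, for suitable $n$.

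The closest earlier result is due to Berger \cite{Berger}, who proved that AFP converges to a pure equilibrium in two-player ordinal potential games without payoff ties. His proof uses the improvement principle of Monderer and Sela \cite{MSela}, which is a two-player statement. For more players, convergence to pure equilibria has been obtained by adding inertia \cite{MAS}, and convergence to a neighborhood of them by smoothing, in generic games with two actions per player \cite{SP}. For multiplicative weights in almost every congestion game, see \cite{KPT}. Alternation has recently been shown to make regret matching converge to a single, possibly mixed, equilibrium \cite{LQSL}. In near-potential games, simultaneous FP is known to approach approximate equilibria \cite{COP}. Our estimates concern a fixed game, and we do not bound the constants in terms of its size. For simultaneous FP that dependence is at least exponential \cite{PPSC}.

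Section~\ref{sec_prelim} introduces notation and defines AFP. Section~\ref{sec_generic} identifies the generic properties that we need. Section~\ref{sec_afp} establishes the estimates on AFP. Section~\ref{sec_main} states and proves the main results, and Section~\ref{sec_concl} concludes.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
A game $\Gamma$ has $N\ge2$ players, disjoint finite action sets $Y_i$, and utilities $u_i:Y\to\R$, where $Y:=\prod_iY_i$. Let $A:=\bigcup_iY_i$. We identify an action with a unit vector of $\R^A$, a mixed strategy $x_i$ with a probability vector supported on $Y_i$, and a joint strategy with $x=\sum_ix_i$. The set of joint strategies is $\Delta$, and $x^a$ is the probability of action $a$. The multilinear extension of $u_i$ is $U_i$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The latter also measures the distance between games.

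We call $\Gamma$ a \emph{potential game} if there is a function $u:Y\to\R$ such that each $u_i-u$ is independent of the action of player $i$.\footnote{Multiplying each $u_i$ by a positive constant does not change best responses, so the results extend to weighted potential games.} The multilinear extension of $u$ is $U$. Potential games of a given size form a vector space, and ``almost every'' refers to Lebesgue measure on it. For $\xi\in\R^A$, the game $\Gamma+\xi$ has utilities $u_i(y)+\xi^{y_i}$. Its potential on $\Delta$ is $U(x)+\langle\xi,x\rangle$.

For $a,a'\in Y_i$ define the payoff difference and the regret
\begin{align*}
p_{aa'}(x)&:=U_i(a,x_{-i})-U_i(a',x_{-i}),\\
r^a(x)&:=\max_{b\in Y_i}p_{ba}(x).
\end{align*}
Neither depends on $x_i$, and
\begin{equation}\label{eq_pr}
|p_{aa'}|\le r^a+r^{a'} .
\end{equation}
Let $g_i(x):=\sum_{a\in Y_i}x^ar^a(x)$. The \emph{Nash gap} is $G:=\sum_ig_i$, and $x$ is an \emph{equilibrium} if $G(x)=0$. A pure equilibrium $y$ is \emph{strict} if each $y_i$ is the only best response to $y_{-i}$. We also use
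\[
D_\eta(x):=\sum_{a:\,x^a\ge\eta}r^a(x),\qquad \eta>0 .
\]
We say that $x$ is \emph{$\eta$-mixed} if some player gives probability at least $\eta$ to each of two actions.

\begin{mydef}
A game is \emph{tie-free} if $p_{aa'}(y)\ne0$ for all $y\in Y$ and all distinct actions $a,a'$ of the same player. A potential game has \emph{degree at most $d$} if $u$ is a sum of functions that each depend on the actions of at most $d$ players.
\end{mydef}
Every potential game has degree at most $N$. In a tie-free game every pure equilibrium is strict.

We use the following facts about semialgebraic sets \cite{BCR,vdD}.
\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. An infinite semialgebraic subset of $\R$ contains an interval.
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function $f$ on $(0,h_0)$ is $C^1$ outside a finite set. As $h\downarrow0$, either it is eventually zero, or $f(h)\sim ch^\nu$ and $hf'(h)/f(h)\to\nu$ for some $c\neq0$ and rational $\nu$.
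\item A polynomial on an affine space has finitely many critical values.
\end{itemize}
Within proofs, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Alternating Fictitious Play}
Fix an integer $\beta\ge1$ and put
\[
\alpha(t):=1-\Big(\frac t{t+1}\Big)^\beta=\frac\beta t+O(t^{-2}).
\]
\begin{mydef}
Let $x_0\in\Delta$, let $\tau\ge1$ be an integer, and let $i_0,i_1,\dots$ be a sequence of players, called the \emph{schedule}. The \emph{clock} of player $i$ is $t_{i,n}:=\tau+\#\{m<n:i_m=i\}$. A sequence $(x_n)$ is an \emph{AFP process} if, for every $n$ and with $i=i_n$,
\[
x_{n+1}=x_n+\alpha(t_{i,n})(b_n-x_{i,n})
\]
for some action $b_n\in Y_i$ with $r^{b_n}(x_n)=0$.
\end{mydef}
The classical process is the case $\beta=1$. There $x_{i,n}$ is the empirical distribution of the moves of player $i$, with the initial strategy counted as $\tau$ observations. For general $\beta$, observation $k$ has weight $k^\beta-(k-1)^\beta$.

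We consider two kinds of schedule. A schedule is \emph{in rounds} if it is a concatenation of permutations of the players, and it is \emph{cyclic} if these permutations coincide. The round at whose start all clocks equal $t$ is called round $t$, and $x(t)$ is the strategy at its start. A schedule is \emph{random} if $\Prob(i_n=i\mid\calF_n)=\pi_i$ for fixed $\pi_i>0$, where $\calF_n$ describes everything that happens before $i_n$ is drawn. This is the case when the players use independent Poisson clocks.

Ties among best responses may be broken arbitrarily unless stated otherwise. Tie-breaking is \emph{fixed} if the choice of each player $i$ is a function of $x_{-i}$, for example the best response of lowest index.

Since $U$ is affine in each player's strategy, in a potential game we have, with $i=i_n$,
\begin{equation}\label{eq_gain}
U(x_{n+1})-U(x_n)=\alpha(t_{i,n})\,g_i(x_n)\ge0 .
\end{equation}
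A process is \emph{absorbed} at $y\in Y$ if $b_n=y_{i_n}$ for all large $n$. The next lemma is the discrete form of the argument in \cite{SK}.

\begin{lemma}\label{lem_absorb}
Let $y$ be a strict equilibrium of $\Gamma$ and let $\eta>0$ be small. In every game within $\eta$ of $\Gamma$, the profile $y$ is a strict equilibrium, and an AFP process with $\|x_m-y\|<\eta$ satisfies, for all $n\ge m$,
\[
b_n=y_{i_n},\qquad \|x_n-y\|\le\max_i(t_{i,m}/t_{i,n})^\beta .
\]
\end{lemma}
\begin{proof}
By continuity, $y_i$ is the unique best response of player $i$ throughout the ball. A move of player $i$ at clock value $t$ therefore multiplies $x_i-y_i$ by $(t/(t+1))^\beta$, and keeps the process in the ball.
\end{proof}

\section{Nonresonant Potential Games}\label{sec_generic}
A \emph{support} is a set $S=\bigcup_iS_i$ with $\emptyset\ne S_i\subseteq Y_i$. Let $L_S$ be the affine hull of the corresponding face of $\Delta$, let $W_S$ be its tangent space, and let $\Pi_S$ be the orthogonal projection onto $W_S$. The space $W_S$ is spanned by the vectors $a-a'$ with $a,a'\in S_i$, $i=1,\dots,N$. For $x\in L_S$, let $H_S(x):W_S\to W_S$ be the Hessian of $U|_{L_S}$. It does not change when $\Gamma$ is replaced by $\Gamma+\xi$. For $a,a'\in S_i$ and $b\in S_j$,
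\begin{equation}\label{eq_hess}
\langle H_S(x)(b-x_j),a-a'\rangle=p_{aa'}(b,x_{-j})-p_{aa'}(x),
\end{equation}
which is zero if $i=j$.

An equilibrium $x$ with support $S$ is \emph{regular} if $H_S(x)$ is invertible and $r^a(x)>0$ for all $a\notin S$. In potential games this is equivalent to Harsanyi's notion \cite{SMKreg}. Any equilibrium near a regular one has the same support and is a critical point of $U|_{L_S}$. Regular equilibria are therefore isolated.

We need one further property: a few pure moves of the opponents must not cancel in their effect on an indifferent player.

\begin{mydef}
A potential game is \emph{nonresonant} if every equilibrium $x$ is regular and, with $S$ its support, satisfies
\begin{equation}\label{eq_nonres}
\sum_{j\ne i}\sum_{l=1}^{k_j}\big(p_{aa'}(b_{jl},x_{-j})-p_{aa'}(x)\big)\ne0
\end{equation}
for all $i$, all distinct $a,a'\in S_i$, all $k_j\in\{1,2,3\}$ and all $b_{jl}\in S_j$.
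\end{mydef}

Generic regularity is known \cite{SMKreg}. We include its short proof, which follows Harsanyi's use of Sard's theorem \cite{Hars}, because the same argument gives \eqref{eq_nonres}. Perturbations of the form $\Gamma+\xi$ are also used in \cite{LQSL}.

\begin{theorem}\label{thm_generic}
For every potential game $\Gamma$, the game $\Gamma+\xi$ is nonresonant for almost every $\xi\in\R^A$. In particular, almost every potential game is nonresonant.
\end{theorem}
\begin{proof}
Fix $S$ and define $\Phi:=-\Pi_S\nabla U:L_S\to W_S$. An equilibrium of $\Gamma+\xi$ with support $S$ solves
\begin{equation}\label{eq_crit}
\Phi(x)=\Pi_S\xi .
\end{equation}
By Sard's theorem, for almost every $\xi$ the operator $H_S(x)$ is invertible at all solutions. There are then only countably many solutions, and they do not depend on $\xi^a$ for $a\notin S$. Only countably many values of such a $\xi^a$ make $a$ tie with its owner's actions in $S$ at one of these solutions. By Fubini's theorem, all equilibria with support $S$ are regular for almost every $\xi$.

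Now fix the data in \eqref{eq_nonres}. Its left side is a polynomial $q$ on $L_S$ that does not depend on $\xi$. If $q\not\equiv0$, then $\Phi(\{q=0\})$ is a null subset of $W_S$. So for almost every $\xi$ no solution of \eqref{eq_crit} has $q=0$.

If $q\equiv0$, then $p_{aa'}$ is constant along the flow on $L_S$ given by $\dot x_j=\sum_l(b_{jl}-x_j)$, $j\ne i$. Along every orbit, $x_{-i}$ converges to the same point. Hence $p_{aa'}$ is constant on $L_S$, and by \eqref{eq_hess} the vector $a-a'$ lies in the kernel of $H_S(x)$ for every $x$. By the first paragraph, \eqref{eq_crit} then has no solution for almost every $\xi$.

There are finitely many choices of $S$ and of the data. Finally, the set of games that are not nonresonant is semialgebraic, hence measurable, so the last assertion follows from Fubini's theorem.
\end{proof}

For random schedules a weaker property suffices, and a perturbation with one parameter achieves it. The argument is close to the algebraic form of Sard's theorem in \cite{KPT}.

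\begin{lemma}\label{lem_line}
Let $\Gamma$ be a potential game and let $\xi\in\R^A$ take distinct values on each $Y_i$. For all but finitely many $\lambda\in\R$, the game $\Gamma+\lambda\xi$ is tie-free and has the following property.

\textup{(P)} If $x$ is an equilibrium with support $S$, $b\in S_j$, and $\xi^b\ne\langle\xi,x_j\rangle$, then $p_{aa'}(b,x_{-j})\ne p_{aa'}(x)$ for some $i\ne j$ and $a,a'\in S_i$.
\end{lemma}
\begin{proof}
Each possible payoff tie excludes one value of $\lambda$. Fix $S$, and consider the pairs $(x,\lambda)\in L_S\times\R$ such that $\Phi(x)=\lambda\Pi_S\xi$ and $\Pi_S\xi$ is not in the range of $H_S(x)$. If infinitely many $\lambda$ occurred, there would be a $C^1$ selection $x(\lambda)$ on an interval. Differentiation would give $-H_S(x)\dot x=\Pi_S\xi$, a contradiction.

For all remaining $\lambda$, an equilibrium $x$ with support $S$ has $\Pi_S\xi$ orthogonal to the kernel of $H_S(x)$. Thus $\langle\xi,b-x_j\rangle\ne0$ implies $H_S(x)(b-x_j)\ne0$, and \eqref{eq_hess} gives (P).
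\end{proof}

\section{Alternating Fictitious Play in Potential Games}\label{sec_afp}
\subsection{Escape from Mixed Equilibria}
Near a regular mixed equilibrium, the rate of gain is linear in the payoff differences, whereas the amount to be gained is quadratic in them. This comparison was used in \cite{SMK} to show that continuous-time FP can converge to such a point only in finite time. We use it to show that AFP cannot remain near such a point.

\begin{lemma}\label{lem_escape}
Let $x^*$ be a non-pure equilibrium of a nonresonant game $\Gamma$. If $\eta$ is small enough and $t$ is large enough, then in no game within $\eta$ of $\Gamma$ does an AFP process in rounds stay in the ball $\|x-x^*\|<\eta$ throughout rounds $t,\dots,2t$. The thresholds depend only on $\Gamma$ and $\beta$.
\end{lemma}
\begin{proof}
No constant in this proof depends on $\eta$ or $t$. Let $S$ be the support of $x^*$ and let $H:=H_S(x^*)$. Let $U_i'$ be the utilities of the perturbed game. Define $P(x):=\Pi_S\,\omega(x)$, where $\omega^a(x):=U'_i(a,x_{-i})$ for $a\in Y_i$. Let $P_j$ be the part of $P$ supported on $Y_j$, and put
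\[
V(x):=\tfrac12\langle P(x),H^{-1}P(x)\rangle .
\]
In the ball we have $|P|\le C\eta$, and for small $\eta$ all best responses lie in $S$.

Suppose that player $j$ moves from $x$ to $x'$ using action $b$ and step size $\alpha$. Let $v:=b-x^*_j\in W_S$. Since $P$ is affine in $x_j$,
\begin{equation}\label{eq_dP}
P(x')-P(x)=\alpha\,(Hv+O(\eta)).
\end{equation}
The vector $v$ involves only one player, so $\langle Hv,v\rangle=0$. Moreover,
\[
\langle P(x),v\rangle=\max_{a\in S_j}U_j'(a,x_{-j})-U'_j(x_j^*,x_{-j})\ge c|P_j(x)|,
\]
because $x_j^*$ is positive on $S_j$. Expanding $V$ therefore gives
\begin{equation}\label{eq_dV}
V(x')-V(x)\ge c\alpha|P_j(x)|-C\eta\alpha\big(|P(x)|+\alpha\big).
\end{equation}

Consider three consecutive rounds $s,s+1,s+2$ spent in the ball. Put $\rho:=|P(x(s))|+1/s$. Let $\Sigma$ be the sum, over the $3N$ moves of these rounds, of the mover's $|P_j|$ just before the move. Every player moves in round $s$, so \eqref{eq_dP} gives
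\[
\Sigma\ge|P(x(s))|-C/s .
\]
Next choose $i$ and distinct $a,a'\in S_i$. Between the turns of player $i$ in rounds $s$ and $s+2$, every other player moves one, two or three times. By \eqref{eq_hess} and \eqref{eq_dP}, the quantity $\langle P_i,a-a'\rangle$ changes between these turns by
\[
\frac\beta s\big(q+O(\eta+1/s)\big),
\]
where $q$ is one of the finitely many nonzero numbers in \eqref{eq_nonres}. Hence $\Sigma\ge c/s$ for small $\eta$ and large $s$. The two lower bounds together give $\Sigma\ge c\rho$.

Throughout the three rounds $|P|+\alpha\le C\rho$. Summing \eqref{eq_dV}, we obtain for small $\eta$
\[
V(x(s+3))-V(x(s))\ge c\rho/s .
\]
Both values of $V$ lie in $[-C\rho^2,C\rho^2]$. On this interval the function $\psi(z):=\operatorname{sgn}(z)\sqrt{|z|}$ has difference quotients at least $c/\rho$. Thus $\psi(V)$ increases by at least $c/s$.

Rounds $t,\dots,2t$ contain $\lfloor t/3\rfloor$ consecutive such triples, so $\psi(V)$ would increase by a positive constant independent of $\eta$. But $|\psi(V)|\le C\eta$ in the ball, which is a contradiction for small $\eta$.
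\end{proof}

\subsection{Estimates Valid in Every Potential Game}
We first record the standard convergence argument of \cite{MS96b} in our setting. Statements about random schedules hold almost surely.

\begin{lemma}\label{lem_conv}
In a potential game, every AFP process whose schedule is random or in rounds satisfies $G(x_n)\to0$. If the game is tie-free and the process is not absorbed at a strict equilibrium, then there is an $\eta>0$ such that $x_n$ is $2\eta$-mixed for all large $n$.
\end{lemma}
\begin{proof}
Each $t_{i,n}/n$ has a positive limit, so steps have length $O(1/n)$. If $g_i(x_n)\ge\eps$ and $n$ is large, then $g_i\ge\eps/2$ during the next $c\eps n$ moves. A fixed fraction of these are made by player $i$, so by \eqref{eq_gain} the potential rises by at least $c\eps^2$. Since $U(x_n)$ converges, this cannot happen for arbitrarily large $n$.

In a tie-free game a pure limit point is therefore a strict equilibrium, and Lemma~\ref{lem_absorb} gives absorption. Otherwise the compact set of limit points contains no pure profile, and the last claim follows.
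\end{proof}

The next inequality is a relative of the Bochnak--\L{}ojasiewicz inequality \cite{BL}. Two features matter: the leading constant is one, and only a vanishing amount of the probability of each action is used.

\begin{lemma}\label{lem_loj}
For every potential game and every $u^*\in\R$ there is a $\delta\in(0,1)$ such that, whenever $x\in\Delta$ and $h:=u^*-U(x)\in[0,\delta]$,
\begin{equation}\label{eq_loj}
\sum_{a\in A}\min\{x^a,h^\delta\}\,r^a(x)\ge h-h^{1+\delta}.
\end{equation}
\end{lemma}
\begin{proof}
For $h>0$, let $\theta(h)$ be the least $\theta\in[0,1]$ such that
\begin{equation}\label{eq_theta}
\sum_a\min\{x^a,\theta\}\,r^a(x)\ge(1-\theta)h
\end{equation}
for all $x\in\Delta$ with $U(x)=u^*-h$. The inequality holds for $\theta=1$ and is preserved when $\theta$ increases. The function $\theta(h)$ is semialgebraic, so it suffices to show that it tends to zero as $h\downarrow0$.

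Suppose it does not. Then there are a fixed $\theta\in(0,1)$ and a semialgebraic curve $x(h)\in\Delta$, defined for small $h>0$, such that $U(x(h))=u^*-h$ and \eqref{eq_theta} fails. Since $\sum_{a\in Y_i}\dot x^a=0$ for each $i$, differentiating $U(x(h))$ gives
\[
h=\sum_ah\,\dot x^a\,r^a(x).
\]
Each coordinate falls under one of three cases as $h\downarrow0$.
\begin{itemize}
\item If $x^a$ has a positive limit, then $h\dot x^a\to0$, so eventually $h\dot x^a\le\min\{x^a,\theta\}$.
\item If $x^a\sim ch^\nu$ with $0<\nu\le1$, then $h\dot x^a\le(1+o(1))x^a$, and eventually $x^a<\theta$.
\item If $x^a\sim ch^\nu$ with $\nu>1$, or $x^a\equiv0$, then $h\dot x^a=o(h)$.
\end{itemize}
The regrets are nonnegative and bounded. Hence $h\le(1+o(1))(1-\theta)h+o(h)$, a contradiction.
\end{proof}

We will combine \eqref{eq_loj} with the elementary bound
\begin{equation}\label{eq_split}
x^a\ge\min\{x^a,h^\delta\}+\tfrac\eta2\mathbf 1_{\{x^a\ge\eta\}}
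\quad\text{if } h^\delta\le\eta/2 .
\end{equation}
For a process in rounds and $a\in Y_i$, let $\tilde r^a(t)$ be the regret of $a$ at the turn of player $i$ in round $t$. Put $\tilde D_\eta(t):=\sum_{a:\,x^a(t)\ge\eta}\tilde r^a(t)$.

\begin{theorem}\label{thm_diss}
Consider an AFP process in any potential game. Let $U^*:=\lim_nU(x_n)$ and let $\eta>0$.\\
(i) If the schedule is in rounds and $\beta=1$, then $U^*-U(x(t))=O(1/t)$ and
\[
\sum_t\tilde D_\eta(t)<\infty,\qquad \frac1t\sum_{s=t}^{2t-1}G(x(s))=O(1/t).
\]
(ii) If the schedule is random, then almost surely $U^*-U(x_n)=O(n^{-\beta})$ and
\[
\sum_nn^{\beta-1}D_\eta(x_n)<\infty .
\]
The implied constants may depend on the realized process.
\end{theorem}
\begin{proof}
We may assume that $\eta\le1/2$.

(i) Let $h=h(t):=U^*-U(x(t))$, and apply Lemma~\ref{lem_loj} with $u^*=U^*$. We have $|\tilde r^a(t)-r^a(x(t))|\le C/t$. For large $t$, \eqref{eq_gain}, \eqref{eq_split} and \eqref{eq_loj} give
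\begin{align*}
(t+1)\big(h(t)-h(t+1)\big)&=\sum_ax^a(t)\tilde r^a(t)\\
&\hspace{-5em}\ge h-h^{1+\delta}-Ch^\delta/t+\tfrac\eta2\tilde D_\eta(t).
\end{align*}
With $f(t):=th(t)+C$, this reads
\[
f(t+1)\le\big(1+h(t)^\delta/t\big)f(t)-\tfrac\eta2\tilde D_\eta(t).
\]
Eventually $h^\delta\le1/2$, so $f(t)=O(\sqrt t)$ and $h(t)=O(1/\sqrt t)$. Consequently $\sum_th(t)^\delta/t<\infty$. The same recursion now shows that $f$ is bounded and that $\sum_t\tilde D_\eta(t)<\infty$. Finally, the equality above gives $\sum_{s=t}^{2t-1}G(x(s))\le2th(t)+C$.

(ii) Limit points are equilibria, so $U^*$ is one of the finitely many critical values of the polynomials $U|_{L_S}$. Fix one such value $u^*$, take $\delta$ from Lemma~\ref{lem_loj}, and put $h_n:=u^*-U(x_n)$. Call time $n$ \emph{good} if $h_n\le\delta$, $h_n^\delta\le\eta/2$, and for every $i$
\[
\alpha(t_{i,n})g_i(x_n)\le h_n,\qquad |t_{i,n}-\pi_in|\le n^{2/3}.
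\]
(A time with $h_n<0$ is not good.) At a good time, $h_{n+1}\ge0$ whoever moves.

The event $h_n\ge0>h_{n+1}$ occurs for at most one $n$. By the conditional Borel--Cantelli lemma, almost surely only finitely many $n$ have $0\le h_n<\alpha(t_{i,n})g_i(x_n)$ for some $i$. The bound on the clocks holds eventually by Hoeffding's inequality. So, almost surely on $\{U^*=u^*\}$, all large times are good.

At a large good time, \eqref{eq_gain}, \eqref{eq_split} and \eqref{eq_loj} give
\begin{align*}
\E[h_{n+1}\mid\calF_n]&\le h_n-\frac\beta n(1-Cn^{-1/3})G(x_n)\\
&\hspace{-4em}\le h_n-\frac\beta n\big(1-Cn^{-1/3}-h_n^\delta\big)h_n-\frac cnD_\eta(x_n).
\end{align*}
Start at a large deterministic time $m$, and stop the sequences below at the first time that is not good. Since $h_n^\delta\le1/4$ before stopping, $\sqrt n\,h_n$ is a nonnegative supermartingale on the event that $m$ is good. It is therefore almost surely bounded, and the sum of $h_n^\delta/n$ up to the stopping time is finite.

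The sequence $Z_n:=n^\beta h_n$ satisfies, before stopping,
\begin{align*}
\E[Z_{n+1}\mid\calF_n]\le{}&\big(1+Cn^{-4/3}+Ch_n^\delta/n\big)Z_n\\
&-cn^{\beta-1}D_\eta(x_n).
\end{align*}
The Robbins--Siegmund theorem \cite{RS} states that if $Z_n,a_n,d_n\ge0$ are adapted and $\E[Z_{n+1}\mid\calF_n]\le(1+a_n)Z_n-d_n$, then almost surely on $\{\sum a_n<\infty\}$ the sequence $Z_n$ converges and $\sum d_n<\infty$. This gives both conclusions on the event that all times from $m$ on are good. Take the union over $m$ and $u^*$.
\end{proof}

\subsection{Insensitivity to the Order of Recent Moves}
Assume that the schedule is random and tie-breaking is fixed. The \emph{state} $X_n:=(x_n,(t_{i,n})_i)$ is then a Markov chain. Let $T_i$ be the map on states given by one move of player $i$. For a finite sequence $w$ of players, let $T_w$ apply their moves in order, and let $|w|$ be its length.

Each $T_i$ is injective. Indeed, the move leaves $x_{-i}$ unchanged, so the new state determines the action that was chosen, and the update can be undone. This is a discrete counterpart of the non-concentration of volume used in \cite{SMK}. We combine it with the entropy method for random walks \cite{KV,BDKY}.

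\begin{lemma}\label{lem_entropy}
Fix the initial condition. There are a constant $C_0$ and infinitely many integers $M$ such that, for every set $B$ of states and every $w$ with $|w|\le M$,
\begin{align*}
&\frac1M\sum_{n=M}^{2M-1}\Prob(T_wX_n\in B)\\
&\qquad\le\frac2M\sum_{n=M}^{3M-1}\Prob(X_n\in B)+\frac{2C_0|w|^2}M .
\end{align*}
\end{lemma}
\begin{proof}
Let $\mu_n$ be the law of $X_n$, so that $\mu_{n+1}=\sum_i\pi_iT_i\mu_n$. The vector $t_{i,n}^\beta x_{i,n}-\tau^\beta x_{i,0}$ has integer entries between $0$ and $(\tau+n)^\beta$. The support of $\mu_n$ thus has polynomial size, and its Shannon entropy satisfies $\Ent(\mu_n)\le C\log(n+2)$.

Let $\mathsf d(\mu,\nu):=\|\sqrt\mu-\sqrt\nu\|_{\ell^2}$ be the Hellinger distance, and put $\epsilon_n:=\max_i\mathsf d(T_i\mu_n,\mu_{n+1})$. Injectivity gives $\Ent(T_i\mu_n)=\Ent(\mu_n)$. Since the Kullback--Leibler divergence is at least $\mathsf d^2$,
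\begin{align*}
\Ent(\mu_{n+1})-\Ent(\mu_n)&=\sum_i\pi_i\,\mathrm{KL}(T_i\mu_n\,\|\,\mu_{n+1})\\
&\ge(\min_i\pi_i)\,\epsilon_n^2 .
\end{align*}
Hence $\sum_{n<3^k}\epsilon_n^2=O(k)$. For a suitable $C_0$, infinitely many powers $M$ of three therefore satisfy $\sum_{n=M}^{3M-1}\epsilon_n^2\le C_0$.

The maps $T_i$ preserve $\mathsf d$, so the triangle inequality gives
\[
\mathsf d(T_w\mu_n,\mu_{n+|w|})\le\sum_{m=n}^{n+|w|-1}\epsilon_m .
\]
Using $\sqrt{\nu(B)}\le\sqrt{\mu(B)}+\mathsf d(\mu,\nu)$ and the Cauchy--Schwarz inequality, we obtain
\[
T_w\mu_n(B)\le2\mu_{n+|w|}(B)+2|w|\sum_{m=n}^{n+|w|-1}\epsilon_m^2 .
\]
Average over $M\le n<2M$. Each $\epsilon_m^2$ occurs at most $|w|$ times.
\end{proof}

\section{Main Results}\label{sec_main}
\subsection{A Uniform Rate of Convergence}
By Theorem~\ref{thm_generic}, the following result applies to almost every potential game.

\begin{theorem}\label{thm_main}
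Let $\Gamma$ be a nonresonant potential game. There are positive constants $c_*$ and $\eps$, depending only on $\Gamma$ and $\beta$, with the following property. For every AFP process in rounds, in any game within $\eps$ of $\Gamma$, there is a strict equilibrium $y$ that is played in every round $t\ge c_*\tau$, and
\begin{equation}\label{eq_rate}
\|x(t)-y\|\le(c_*\tau/t)^\beta\qquad\text{for all }t\ge\tau .
\end{equation}
\end{theorem}
\begin{proof}
The equilibria of $\Gamma$ are isolated and form a compact set, so there are finitely many. Choose $\eta$ so small that the open balls of radius $\eta$ around them have disjoint closures, that Lemma~\ref{lem_absorb} applies to the pure ones, and that Lemma~\ref{lem_escape} applies to the others. Below, $U$ and $G$ refer to $\Gamma$. Outside the balls, $G\ge2\gamma$ for some $\gamma>0$.

Let $\eps\le\eta$. A best response in the perturbed game has regret at most $2\eps$ in $\Gamma$. Therefore
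\begin{align}
&U(x(s+1))-U(x(s))\notag\\
&\qquad\ge\alpha(s)\big(G(x(s))-C/s-2N\eps\big).\label{eq_round}
\end{align}

Let $t\ge\tau$ be large, and suppose that the process has not entered the ball around any pure equilibrium by round $4t$. Its steps are too short to pass directly from one ball to another. By Lemma~\ref{lem_escape}, it lies outside all the balls at some moment in rounds $t,\dots,2t$. Since $G$ is Lipschitz, $G\ge\gamma$ at the start of each of the next $\lfloor\theta t\rfloor$ rounds, for a fixed $\theta\in(0,1)$. Summing \eqref{eq_round} gives
\[
U(x(4t))-U(x(t))\ge\frac{\gamma\lfloor\theta t\rfloor}{4t}-\frac Ct-C\eps\ge\frac{\gamma\theta}8,
\]
provided that $\eps$ is small and $t\ge t_*$. Here the integer $t_*$ and all the constants depend only on $\Gamma$ and $\beta$.

Choose an integer $k$ with $k\gamma\theta/8>\max U-\min U$. The last inequality cannot hold for all of $t=4^jt_*\tau$, $0\le j<k$. So the process enters the ball around a pure equilibrium $y$ by round $4^kt_*\tau$. Lemma~\ref{lem_absorb} gives the claims for $t\ge c_*\tau$, with $c_*:=4^{k+1}t_*$. For smaller $t$, the right side of \eqref{eq_rate} exceeds one.
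\end{proof}

\begin{remark}
For $\beta=1$ and $s:=\log(t/\tau)$, the bound \eqref{eq_rate} reads $c_*e^{-s}$. This is the rate of \cite{SK}, now valid for every initial condition and with a single constant. The constant does not deteriorate as $\tau\to\infty$, although the steps then become arbitrarily small. Alternation enters through the identity $\langle Hv,v\rangle=0$ in Lemma~\ref{lem_escape}. Under simultaneous moves this term can be negative and can cancel the gain.
\end{remark}

\subsection{Games That Need Not Be Regular}
\begin{theorem}\label{thm_second}
In each of the following cases, and from every initial condition, AFP is absorbed at a strict equilibrium $y$, so that $\|x_n-y\|=O(n^{-\beta})$. In (ii) and (iii) this holds almost surely, with a random constant.\\
(i) The game is a tie-free potential game of degree at most two, the schedule is cyclic, and $\beta=1$.\\
(ii) The game is a tie-free potential game of degree at most $2\beta+1$, the schedule is random, and tie-breaking is fixed.\\
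(iii) The game is a tie-free potential game with property \textup{(P)} for some $\xi$ that takes distinct values on each $Y_i$, the schedule is random, and $\beta=1$.
\end{theorem}
Case (ii) includes every tie-free potential game with $N\le2\beta+1$ players. By Lemma~\ref{lem_line}, case (iii) includes all but finitely many games on each line $\Gamma+\lambda\xi$.

\begin{proof}
The rate follows from absorption and Lemma~\ref{lem_absorb}. By Lemma~\ref{lem_conv}, it suffices to exclude, for each rational $\eta>0$, the possibility that $x_n$ is $2\eta$-mixed for all large $n$.

(i) Suppose that $t$ is large and that distinct $a,a'\in Y_i$ have probability at least $2\eta$ in $x(t)$. They then have probability at least $\eta$ in $x(t+1)$. Let $z,z'$ be the joint strategies at the turns of player $i$ in rounds $t$ and $t+1$. In between, every $j\ne i$ moves exactly once, say with action $y_j$. The degree assumption makes $p:=p_{aa'}$ jointly affine in $x_{-i}$, so
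\[
p(z')=(1-1/t)\,p(z)+p(y)/t+O(t^{-2}).
\]
The game is tie-free, so $|p(y)|$ is bounded away from zero. By \eqref{eq_pr},
\[
\tilde D_\eta(t)+\tilde D_\eta(t+1)\ge|p(z)|+|p(z')|\ge c/t .
\]
By Theorem~\ref{thm_diss}(i), this cannot hold for all large $t$.

(ii) Suppose that the possibility has positive probability. Then there is a $\rho>0$ such that, for all large $n$, with probability at least $\rho$ the strategy $x_n$ is $2\eta$-mixed and $t_{j,n}\ge\pi_jn/2$ for all $j$. We will find a box of strategies, with sides of order $M^{-1/2}$, at whose corners a payoff difference is much smaller than $M^{-\beta}$.

By repeated use of the pigeonhole principle (the product Ramsey theorem \cite{GRS}), there is an integer $Q$ such that every coloring of $\{0,\dots,Q\}^N$ with $|Y|$ colors is constant on some set $I_1\times\dots\times I_N$ with all $|I_j|=2$. Take $C_0$ from Lemma~\ref{lem_entropy}, and choose $\sigma\in(0,1)$ with
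\[
2C_0(Q+1)^N(NQ\sigma)^2<\rho/2 .
\]
Let $M$ be a large integer as in that lemma, and put $\ell:=\lfloor\sigma\sqrt M\rfloor$. For $k\in\{0,\dots,Q\}^N$, let $w(k)$ consist of $k_1\ell$ moves of player $1$, then $k_2\ell$ moves of player $2$, and so on.

Fix $\theta>0$, and let $B$ be the set of states with $D_\eta>\theta M^{-\beta}$. Then
\[
\frac1M\sum_{n=M}^{3M-1}\mathbf 1_{\{X_n\in B\}}\le\frac1\theta\sum_{n\ge M}n^{\beta-1}D_\eta(x_n).
\]
By Theorem~\ref{thm_diss}(ii), the right side tends to zero almost surely as $M\to\infty$. The left side is at most two, so its expectation tends to zero. Apply Lemma~\ref{lem_entropy} and take a union bound over $k$. For large $M$ there is an $n\in[M,2M)$ such that
\[
\Prob\big(T_{w(k)}X_n\in B\text{ for some }k\big)<\rho .
\]
Hence there is a state $X=(x,(t_j)_j)$ such that
\begin{itemize}
\item $\pi_jM/2\le t_j\le3M$ for all $j$;
\item two actions $a,a'$ of one player have probability at least $2\eta$ in $x$;
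\item $T_{w(k)}X\notin B$ for every $k$.
\end{itemize}
The moves in $w(k)$ change $x$ by $O(M^{-1/2})$, so $a$ and $a'$ keep probability at least $\eta$. By \eqref{eq_pr}, $|p_{aa'}|\le\theta M^{-\beta}$ at all the states $T_{w(k)}X$.

Tie-breaking is fixed, so player $j$ uses a single action throughout her consecutive moves in $w(k)$. Color $k$ by the profile of these actions, choosing the $j$-th action arbitrarily when $k_j=0$. Let $y$ be the color of a monochromatic set $\prod_jI_j$. For $k$ in this set, the strategy of player $j$ in $T_{w(k)}X$ is $(1-s_j)x_j+s_jy_j$, where
\[
s_j=1-\Big(\frac{t_j}{t_j+k_j\ell}\Big)^\beta .
\]
The two values of $s_j$ differ by at least $c\sigma M^{-1/2}$.

The polynomial
\[
f(s):=p_{aa'}\Big(\sum_j\big((1-s_j)x_j+s_jy_j\big)\Big)
\]
is affine in each $s_j$ and has total degree at most $2\beta$. It is bounded by $\theta M^{-\beta}$ at the corners of the box just found. Its Taylor coefficients at a corner are divided differences of order at most $2\beta$ of these values. Therefore
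\begin{align*}
|p_{aa'}(y)|=|f(1,\dots,1)|&\le C\theta M^{-\beta}\big(\sqrt M/\sigma\big)^{2\beta}\\
&=C\theta\sigma^{-2\beta}.
\end{align*}
Neither $C$ nor $\sigma$ depends on $\theta$. For small $\theta$ this contradicts the absence of payoff ties.

(iii) Fix a player $j$, an action $b\in Y_j$ and a rational $\eps>0$. Let
\[
K:=\{x\in\Delta:\ x^b\ge\eps,\ |\xi^b-\langle\xi,x_j\rangle|\ge\eps\}.
\]
The equilibria in $K$ form a compact set. By (P) and a finite covering, this set has a neighborhood $O$ for which there is an $\eta'>0$ with the following property. For each $x\in O$, some player $i\ne j$ has actions $a,a'$ with
\[
x^a,x^{a'}\ge\eta',\qquad|p_{aa'}(b,x_{-j})-p_{aa'}(x)|\ge\eta' .
\]
Since $G(x_n)\to0$, for large $n$ the condition $x_n\in K$ implies $x_n\in O$. If also $b_n=b$, then the move changes $p_{aa'}$ by at least $\eta'/(t_{j,n}+1)$ and leaves $x_i$ unchanged. Hence
\[
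D_{\eta'}(x_n)+D_{\eta'}(x_{n+1})\ge\eta'/(\tau+n+1).
\]
By Theorem~\ref{thm_diss}(ii), the times $n\ge1$ with $b_n=b$ and $x_n\in K$ have summable reciprocals. They therefore have density zero.

Each play of $b$ raises $t_{j,m}x_m^b$ by one, and no move lowers it. So at most $\eps(\tau+n)+1$ times $m<n$ have $b_m=b$ and $x_m^b<\eps$. All remaining plays of $b$ have $|\xi^b-\langle\xi,x_{j,m}\rangle|<\eps$. Summing over $b$ and letting $\eps\to0$ gives
\begin{equation}\label{eq_var}
\sum_{m<n:\ i_m=j}\big(\xi^{b_m}-\langle\xi,x_{j,m}\rangle\big)^2=o(n).
\end{equation}

Let $v_n$ be the variance of $\xi^a$ when $a$ is drawn from $x_{j,n}$. Then
\[
t_{j,n}v_n=\min_{z\in\R}\sum_{a\in Y_j}t_{j,n}x_n^a(\xi^a-z)^2 .
\]
Evaluating at the previous minimizer shows that a move of player $j$ increases this quantity by at most the corresponding term of \eqref{eq_var}. Thus $v_n\to0$. Since $\xi$ takes distinct values on $Y_j$ and $j$ was arbitrary, every limit point of $(x_n)$ is pure.
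\end{proof}

In a \emph{congestion game} \cite{Ros}, the actions of each player are distinct subsets of a set of resources $\{1,\dots,R\}$. A player pays $c_e(k)$ for each resource $e$ that she uses, where $k$ is its number of users. Every congestion game is a potential game.

\begin{corollary}
Fix the players, resources and action sets of a congestion game. For almost every cost table $(c_e(k))$, classical AFP with a random schedule is almost surely absorbed at a strict equilibrium, from every initial condition and under any tie-breaking.
\end{corollary}
\begin{proof}
Put $\xi^a:=\sum_{e\in a}2^e$. Subtracting $\lambda2^e$ from every $c_e(k)$ replaces $\Gamma$ by $\Gamma+\lambda\xi$. The cost tables that have a payoff tie or violate (P) form a semialgebraic set. By Lemma~\ref{lem_line}, this set meets every line in that direction in finitely many points, so it is null. Apply Theorem~\ref{thm_second}(iii).
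\end{proof}

\begin{remark}
Payoff ties cannot simply be allowed in Theorem~\ref{thm_second}(ii). Let $y_1,y_2\in\{0,1\}$ and $y_3\in\{-1,1\}$, with common utility $-2y_1-2y_2+y_3(y_1-y_2)$. Start from $y_1=y_2=1$ and take $\pi_1=\pi_2$. Players 1 and 2 always choose $0$, and player 3 follows the sign of $t_{2,n}-t_{1,n}$. This is a recurrent random walk, so almost surely she uses both actions infinitely often.
\end{remark}

\section{Conclusions}\label{sec_concl}
We have shown that taking turns removes the mixed equilibria as an obstacle to fictitious play in almost every potential game. Play in rounds is absorbed at a pure equilibrium from every initial condition, at a rate that is uniform over initial conditions. With random turns, absorption also holds in almost every congestion game and, under fixed tie-breaking and suitable polynomial weights, in every tie-free potential game. We have not determined whether the classical equal weights suffice in all tie-free potential games of degree four or more.

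\end{document}
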